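# Sorting Good Merges: A Short Proof of the TeraHAC Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem behind TeraHAC, the hierarchical agglomerative clustering algorithm of Dhulipala, Lee, Łącki and Mirrokni. The theorem says that, for any reducible linkage function, $(1+\epsilon)$-good merges produce a $(1+\epsilon)$-approximate dendrogram. Our proof rests on exchanging two consecutive merges. The exchange shows that good merges can be sorted without ceasing to be good, and once they are sorted the theorem is immediate.

The sorted order also suggests a much simpler implementation of the subroutine SubgraphHAC. It meets the original specification and the original $O((m+n)\log^2 n)$ time bound, uses no priority queues, and needs no bound on the aspect ratio.

## 1 Introduction

Hierarchical agglomerative clustering (HAC) starts from singleton clusters and repeatedly merges a most similar pair. Similarity is measured by a *linkage function*, such as average linkage, and the merges are recorded in a *dendrogram*. In $(1+\epsilon)$-approximate HAC [7, 3], a step may merge any pair whose similarity is within a factor $1+\epsilon$ of the current maximum.

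This condition refers to the whole graph, so a machine that holds only part of the graph cannot check it. Dhulipala, Lee, Łącki and Mirrokni [5] found a local substitute, the *good merge*, which depends only on the two merged clusters and their incident edges. Their main theoretical result [5, Lemma 4] is that good merges always produce a $(1+\epsilon)$-approximate dendrogram. It underlies their distributed algorithm TeraHAC and the later dynamic algorithm DynHAC [11].

The proof in [5] works with two executions at once: the given one, and a greedy one that always performs the heaviest available merge of the dendrogram. It takes a heaviest edge in the greedy execution and distinguishes whether its endpoints are siblings. If they are not, it returns to the moment in the given execution when the first of them is merged, and decomposes the other into the clusters present at that moment [5, Claim 1]. It then descends into a subtree to find a merge available to the greedy execution. It is natural to ask whether a local condition admits a local proof.

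### 1.1 Our Contribution

We show that it does. Define the *level* of a merge as the smallest similarity of any merge used to build the resulting cluster. The proof has two steps.

1. If two consecutive good merges have increasing levels, they can be exchanged, and both remain good (Lemma 1). So we may assume that the levels never increase.
2. Every edge is eventually incident to a good merge, which bounds its weight by $1+\epsilon$ times the level of that merge. When levels never increase, this bounds all edges of the current graph by $1+\epsilon$ times the current level (Theorem 1).

The argument needs no greedy execution, case distinction, decomposition of a cluster or search in a subtree. It uses reducibility once, exactly as defined. It covers every reducible linkage function and every $\epsilon\ge 0$, allows ties, and relies on no earlier result.

The other substantial proof in [5] bounds the running time of SubgraphHAC, the subroutine that finds good merges within one part of the graph [5, Theorem 1]. That implementation keeps approximate weights and approximate goodness values in heaps, and its analysis takes two invariants and seven lemmas. We replace it by a sweep over decreasing levels, with two passes over a list of edges at each level. The sweep meets the same specification within the same time bound (Theorem 2), and hashing saves a logarithmic factor in expectation.

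### 1.2 Further Related Work

Good merges, the quantity $\mathrm M$ that we use as the level, and the specification of SubgraphHAC all come from [5]. DynHAC quotes the main theorem [11, Lemma 2.1] and uses SubgraphHAC as a black box. We know of no earlier proof of either result other than those in [5].

For $\epsilon=0$ the theorem is the classical fact behind the nearest-neighbor chain algorithm [2], and reordering merges is an established technique in that setting. Müllner [9] sorts the merges by linkage value and proves correctness by induction. Sumengen et al. [10] move a merge to the front of an exact execution, and Großwendt, Röglin and Schmidt [6] reorder the merges of Ward's method on the line. For $\epsilon>0$, sorting by linkage value is in general impossible (see Section 3). Our observation is that sorting by level is always possible and preserves goodness.

The implementation combines several known devices. Geometrically spaced thresholds are used for approximate HAC in [1, 4]. Freezing clusters that are blocked by the boundary of a part is used for exact distributed clustering in [8]. Merging the smaller structure into the larger is standard and is used for HAC in [3].

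## 2 Preliminaries

Let $V$ be a finite set. A *linkage function* assigns a similarity $w(x,y)=w(y,x)\ge 0$ to each pair of disjoint nonempty sets $x,y\subseteq V$.

**Definition 1.** A linkage function is *reducible* if $w(x,y\cup z)\le\max(w(x,y),w(x,z))$ for all pairwise disjoint nonempty $x,y,z$.

We assume throughout that $w$ is reducible. The main example is *average linkage* in a graph on $V$ with positive edge weights, where $w(x,y)$ is the total weight of the edges between $x$ and $y$ divided by $|x||y|$. It is reducible because $w(x,y\cup z)$ is a convex combination of $w(x,y)$ and $w(x,z)$.

We view a partition of $V$ as a graph. Its vertices are the clusters, and it has an edge $xy$ of weight $w(x,y)$ whenever $w(x,y)>0$. A *merge* replaces two adjacent clusters $u,v$ by $u\cup v$. We say that the merge *sees* the edges incident to $u$ or $v$ just before it is made.

A *run* is a sequence of merges that starts from the singletons. It is *complete* if its last graph has no edges. Its *dendrogram* is the forest in which each cluster $u\cup v$ created by a merge has children $u$ and $v$. Runs that consist of the same merges in different orders have the same dendrogram.

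A merge of $u$ and $v$ is *$(1+\epsilon)$-approximate* if every edge of the current graph has weight at most $(1+\epsilon)\,w(u,v)$. As in [5], a dendrogram is *$(1+\epsilon)$-approximate* if it is the dendrogram of some complete run of $(1+\epsilon)$-approximate merges.

## 3 Approximate Nearest-Neighbor Chain Algorithm

In this section we prove the main theorem. We begin with the local condition.

**Definition 2 (Good merge [5]).** Let $\epsilon\ge0$. Set $\mathrm M(v)=\infty$ for each singleton $v$, and when $u$ and $v$ are merged set
$$\mathrm M(u\cup v)=\min(\mathrm M(u),\mathrm M(v),w(u,v)).$$
We call this number the *level* of the merge. A merge of level $\ell$ is *$(1+\epsilon)$-good*, or simply *good*, if every edge that it sees has weight at most $(1+\epsilon)\ell$.

Levels are determined by the dendrogram, so reordering a run does not change them.

Good merges cannot always be sorted by weight. Take average linkage on a triangle with $w(a,b)=1$ and $w(a,c)=w(b,c)=1+\epsilon$, where $\epsilon>0$ (compare [5, Figure 4]). Merging $a$ with $b$ and then adding $c$ gives two good merges. The second is heavier than the first but cannot precede it. Levels avoid this obstacle.

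**Lemma 1.** Suppose that in a run of good merges, a merge of level $\ell$ is immediately followed by a merge of level $\ell'>\ell$. Then exchanging the two gives a run of good merges.

*Proof.* Let the first merge join $a,b$ and the second join $c,d$. Since
$$\mathrm M(a\cup b)=\ell<\ell'\le\min(\mathrm M(c),\mathrm M(d)),$$
neither $c$ nor $d$ is $a\cup b$. So $a,b,c,d$ are four distinct clusters present before both merges. The two merges can therefore be made in either order, and no other merge is affected.

After the exchange, the only new edges seen by the merge of $c,d$ lead to $a$ or $b$. The merge of $a,b$ saw these edges in the old order, so they weigh at most $(1+\epsilon)\ell<(1+\epsilon)\ell'$.

The only new edges seen by the merge of $a,b$ lead to $c\cup d$. By reducibility, each is no heavier than an edge to $c$ or $d$ that this merge saw in the old order. Hence both merges remain good. ∎

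**Theorem 1** ([5, Lemma 4]). For every reducible linkage function and every $\epsilon\ge0$, the dendrogram of a complete run of $(1+\epsilon)$-good merges is $(1+\epsilon)$-approximate.

*Proof.* Apply Lemma 1 for as long as possible. Each exchange removes one inversion, so we reach a complete run of good merges that has the same dendrogram and nonincreasing levels.

Consider a merge of $u$ and $v$ in this run, of level $\ell$, and any edge $xy$ present just before it. As the run is complete, $x$ or $y$ takes part in this merge or a later one. The first such merge sees $xy$, is good, and has level at most $\ell$. Therefore
$$w(x,y)\le(1+\epsilon)\ell\le(1+\epsilon)\,w(u,v),$$
so the merge of $u$ and $v$ is $(1+\epsilon)$-approximate. ∎

## 4 TeraHAC Algorithm

We now derive the guarantees of TeraHAC, in the version that computes the whole dendrogram (pruning threshold $t=0$ in [5]).

The algorithm works in rounds until no edge remains. A round divides the vertices of the current graph $G$ into parts. For a part $C$, let $G^C$ consist of $C$, its neighbors, and all edges with an endpoint in $C$. The vertices of $C$, and the clusters formed from them, are *active*. The other vertices of $G^C$ are *inactive*. For each part, SubgraphHAC computes a sequence of merges of active clusters that are good in $G^C$. The merges of all parts are then applied to $G$.

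**Corollary 1** ([5, Lemma 7]). However the parts are chosen, the dendrogram returned by TeraHAC is $(1+\epsilon)$-approximate.

*Proof.* Apply the merges of each round one part after another. When a merge from part $C$ is applied, its level and the clusters inside $C$ are the same as in the local computation. Each cluster outside $C$ is a union of vertices from the start of the round. By reducibility, an edge to such a union is no heavier than an edge to one of those vertices, and the merge saw that edge locally. So every merge is good in the whole graph, and Theorem 1 applies. ∎

It remains to find good merges quickly. For an accuracy parameter $\alpha>0$, the specification in [5, Appendix B] asks SubgraphHAC to make only $(1+\epsilon)$-good merges, and to leave no $(1+\epsilon)/(1+\alpha)^3$-good merge of active clusters. We prove a slightly stronger guarantee in the Appendix.

**Theorem 2.** Fix constants $0<\alpha\le\epsilon$. Consider an average-linkage graph with $n$ vertices and $m$ edges, in which each vertex $v$ is marked active or inactive and comes with its size $|v|$ and its value $\mathrm M(v)$. Let $N=\sum_v|v|$. One can compute a sequence of $(1+\epsilon)$-good merges of active clusters, after which no merge of active clusters is $(1+\epsilon)/(1+\alpha)$-good. This takes $O((m+n)\log n\log N)$ time deterministically, or $O((m+n)\log N)$ expected time with hashing.

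The analysis in [5] takes cluster sizes to be at most $n$. It also assumes that the aspect ratio, the largest edge weight divided by the smallest, is polynomial in $n$. The first condition alone gives $N\le n^2$, and Theorem 2 then yields the bound $O((m+n)\log^2 n)$ of [5, Theorem 1].

## 5 Conclusion

Good merges remain good when they are sorted by level, and in that order the local condition implies the global one. Working in the same order gives a simple near-linear implementation of SubgraphHAC. Our arguments do not address the number of rounds of TeraHAC, which [5] poses as an open question.

## A SubgraphHAC

In this appendix we prove Theorem 2.

**Our Approach.** We lower a threshold $\tau$ step by step and make merges of level at least $\tau$. An edge heavier than $(1+\epsilon)\tau$ prevents both of its endpoints from taking part in a good merge of level $\tau$ or less. We therefore *freeze* both endpoints permanently, which removes the need to maintain goodness values.

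For an edge $e$ of the input graph, let $w_0(e)$ be its input weight. Its *current ends* are the clusters $u,v$ that contain its endpoints. If $u\ne v$, its *current weight* is $w(u,v)$. Cluster sizes lie between $1$ and $N$, so average linkage gives
$$w(u,v)\ge w_0(e)/N^2. \tag{1}$$
A *threshold* is an integer power of $1+\alpha$. For each threshold $\tau$ let
$$E_\tau=\{e:\ \tau\le w_0(e)\le K\tau\},\qquad\text{where } K=(1+\epsilon)(1+\alpha)N^2 .$$

**Algorithm 1** (SubgraphHAC).

```
freeze all inactive vertices
for each threshold τ with E_τ nonempty, in decreasing order:    // phase τ
    for each e in E_τ, with current ends u ≠ v:                 // first pass
        if w(u,v) > (1+ε)τ:
            freeze u and v
    for each e in E_τ, with current ends u ≠ v:                 // second pass
        if neither u nor v is frozen and min(M(u), M(v), w(u,v)) ≥ τ:
            merge u and v
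return the merges made
```

Current ends are evaluated when a pass reaches the edge, and a newly formed cluster is not frozen. Frozen clusters never merge, so only active clusters are merged.

### Correctness

Both guarantees follow by tracing a single input edge.

**Lemma 2.** At any moment, each edge $xy$ has a *witness*: an input edge with current ends $x,y$ whose current weight has been at least $w(x,y)$ at all times so far.

*Proof.* Undo the merges one at a time while following an edge, starting with $xy$. When one of its endpoints splits, reducibility shows that one of the two halves has an edge at least as heavy to the other endpoint. Follow that edge. The input edge reached at the end is a witness. ∎

**Lemma 3.** Every merge made by Algorithm 1 is $(1+\epsilon)$-good.

*Proof.* A merge made in phase $\tau$ has level at least $\tau$. Suppose that one of its clusters $x$ has an edge $xy$ heavier than $(1+\epsilon)\tau$. Let $e$ be a witness of $xy$, so that $w_0(e)\ge\tau$.

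If $w_0(e)\le K\tau$, then $e\in E_\tau$, and the first pass of phase $\tau$ froze the ends of $e$.

Otherwise, let $\sigma$ be the smallest threshold with $w_0(e)\le K\sigma$. Then $\sigma>\tau$ and $w_0(e)>(1+\epsilon)N^2\sigma$. So $e\in E_\sigma$, and by (1) the first pass of phase $\sigma$ froze the ends of $e$.

In both cases a cluster contained in $x$ has been frozen. Frozen clusters never merge, so this cluster is $x$ itself and the merge is not made, a contradiction. ∎

**Lemma 4.** When Algorithm 1 stops, no merge of active clusters is $(1+\epsilon)/(1+\alpha)$-good.

*Proof.* Suppose that the final active clusters $x,y$ admit such a merge, of level $\ell$. Let $\tau$ be the threshold with $\tau\le\ell<(1+\alpha)\tau$. Then all final edges at $x$ and $y$ are lighter than $(1+\epsilon)\tau$.

A cluster frozen in phase $\sigma$ keeps an edge heavier than $(1+\epsilon)\sigma$ forever, because the other end of that edge is frozen too. So neither $x$ nor $y$ is frozen in a phase $\sigma\ge\tau$. Clusters properly contained in $x$ or $y$ are never frozen, since they go on to merge.

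Let $e$ be a witness of $xy$. By (1),
$$\tau\le w(x,y)\le w_0(e)\le N^2w(x,y)<K\tau,$$
so $e\in E_\tau$. When the second pass of phase $\tau$ reaches $e$, its current ends $u\subseteq x$ and $v\subseteq y$ are not frozen, and
$$\min(\mathrm M(u),\mathrm M(v),w(u,v))\ge\min(\mathrm M(x),\mathrm M(y),w(x,y))=\ell\ge\tau .$$
The algorithm therefore merges $u$ and $v$, which contradicts $x\ne y$. ∎

### Running Time Analysis

We count arithmetic operations on weights, including rounding down to a threshold, at unit cost. Rounding serves only to skip empty phases. Under the assumptions of [5] it is unnecessary, since after rescaling one can step through all $O(\log n)$ relevant thresholds.

**Graph Representation.** Each input vertex stores the name of its cluster. Each cluster stores its size, its value of $\mathrm M$, whether it is frozen, and the list of its input vertices. One dictionary, with at most $m$ entries, maps each pair of adjacent clusters $u,v$ to their cut weight $|u||v|\,w(u,v)$. The current ends and exact current weight of an input edge are thus found with one lookup.

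**Passes.** Sort the input edges by $w_0$, in $O(m\log n)$ time. Each $E_\tau$ is an interval of the sorted list, and two advancing pointers enumerate the nonempty intervals. An edge lies in at most $1+\log_{1+\alpha}K=O(\log N)$ of them. Apart from merging, all passes together take $O(m\log N)$ operations.

**Merges.** Of the two merged clusters, the one with more input vertices keeps its name, with ties broken arbitrarily. We relabel the input vertices of the other and visit their input edges. For each such edge we delete the dictionary entry of its old pair of ends, if it is still present. If its new ends are distinct, we add its input cut weight to their entry.

Whenever an input vertex is relabeled, the number of input vertices in its cluster at least doubles. It is therefore relabeled at most $\log_2 n$ times, and all merges together take $O((m+n)\log n)$ operations.

Since $n\le N$, the total is $O((m+n)\log N)$ operations. Each takes $O(\log n)$ time if the dictionary is a balanced search tree, and $O(1)$ expected time if it is a hash table. Together with Lemmas 3 and 4, this proves Theorem 2. ∎
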